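# Decentralized Online Riemannian Optimization without Sectional Curvature Bounds: Metric Entropy Determines Two-Point Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study decentralized online optimization of strongly geodesically convex (strongly g-convex) losses when each agent observes two function values per round. The known logarithmic regret bound requires two-sided bounds on sectional curvature and is quadratic in the dimension $d$. First, we show that no curvature assumption is needed. On a compact uniquely g-convex domain in any Riemannian manifold, every agent can attain regret $O(\mathcal H_T+\Delta\log T)$, where $\mathcal H_T$ is the metric entropy of the domain at scale $1/T$ and $\Delta$ is the diameter of the network. If the domain has diameter $D$ and the Ricci curvature is at least $-k$, this is $O((d+\Delta)\log T+D\sqrt{dk})$. Next, for stochastic two-point feedback, we prove an entropy lower bound on individual domains of arbitrary Hadamard manifolds. For one agent, after a polynomial burn-in, the minimax regret equals $\mathcal H_T$ up to universal constants. On a ball, this is the logarithm of the normalized volume. Finally, we show that on Hadamard manifolds $n$ agents can divide this cost by $n$, up to an additive term independent of $T$.

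## I. Introduction

In distributed online optimization, $n$ agents minimize a changing global loss $f_t=\frac1n\sum_i f_{i,t}$. Each agent receives feedback only about its own loss and communicates only with its neighbors. In covariance estimation, geometric mapping and hierarchical embedding, the decisions lie on a Riemannian manifold. Performance is measured by regret against the best fixed decision.

For strongly g-convex losses, Cai, Sahinoglu and Shahrampour [1] established logarithmic regret in this setting. With two-point bandit feedback their bound is $O((d^2+d/\gamma)\log T)$, where $\gamma$ is the spectral gap of the mixing matrix. The hidden factor depends on upper and lower bounds on sectional curvature, and the diameter of the domain must be smaller than the convexity radius.

Sectional curvature enters through triangle comparison, which converts a gradient step into a telescoping sum. This leaves open whether it measures the difficulty of the problem or only the limits of the method. When entire loss functions are revealed, curvature can be eliminated on Hadamard manifolds [2]. With local queries, some geometric cost is unavoidable [3], [4]. We therefore ask:

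> *Which geometric quantity determines the regret of online Riemannian optimization with two-point feedback?*

We show that it is metric entropy. Three challenges arise. First, without triangle comparison, we cannot control how a gradient step changes the distance to the comparator. We instead move a slow anchor point and let multiplicative weights absorb the resulting error. Second, the two-point estimator has norm of order $\sqrt d$, so using it as a gradient multiplies the regret by $d$. We replace it by a bounded vector at an additive cost of one entropy term. Third, a lower bound valid on arbitrary domains cannot use symmetry or linear functions. We build the noise from the posterior distribution of the minimizer.

*Contributions:*

- **Logarithmic regret without sectional curvature bounds.** We prove regret $O(\mathcal H_T+\Delta\log T)$ with no bound on curvature or injectivity radius, under gradient feedback (Theorem III.2) and two-point feedback (Theorem IV.3). A Ricci lower bound gives the Euclidean rate $d\log T$, with additive costs for curvature and for the network (Corollary IV.4).
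- **The minimax regret on individual domains.** On Hadamard manifolds, stochastic two-point feedback forces regret of order $\mathcal H_T/n+\Delta\log T$ (Theorems V.1 and V.3). This matches the upper bound for a bounded number of agents. For one agent, the Ricci bound is also worst-case optimal without noise, up to a logarithm in its $T$-independent term (Proposition V.2).
- **Linear speedup.** On Hadamard manifolds, pooling observations reduces $\mathcal H_T$ to $\mathcal H_T/n$, at an additive cost independent of $T$ (Theorem IV.5). The optimal coefficient of $\log T$ is therefore of order $d/n+\Delta$.

**Table I.** Regret for strongly g-convex losses, in units of $L^2/\mu$. The factor $C_K$ depends on the sectional curvature bounds, and $\zeta$ is defined in Theorem IV.5. One always has $\Delta=O(\gamma^{-1/2}\log 2n)$ [5].

| Reference | Geometry | Feedback | Regret |
|---|---|---|---|
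| Cai et al. [1] | two-sided sectional bounds | two-point | $O(C_K(d^2+d/\gamma)\log T)$ |
| Hu et al. [2] | Hadamard | entire function | $O(\gamma^{-1/2}\log n\log T)$ |
| Theorem IV.3 | no curvature bound | two-point | $O(\mathcal H_T+\Delta\log T)$ |
| Corollary IV.4 | $\mathrm{Ric}\ge-k$ | two-point | $O((d+\Delta)\log T+D\sqrt{dk})$ |
| Theorem IV.5 | Hadamard | two-point | $O(\mathcal H_T/n+\Delta\log T+\Delta\zeta)$ |
| Theorem V.3 | Hadamard | stochastic two-point | $\Omega(\mathcal H_T/n+\Delta\log T)$ |

### A. Related Work

*(i) Online optimization in Euclidean spaces.* Two-point feedback was introduced by Agarwal et al. [6]. Its optimal dimension dependence for convex losses was found in [7], [8], and Ye [9] gives high-probability bounds for strongly convex losses. Wan et al. [10] obtain nearly optimal network dependence, and our network lower bound adapts their delay argument. We also use interleaving to handle delay [11] and the random selection of a summand from incremental methods [12].

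*(ii) Riemannian optimization.* The standard complexity analysis rests on the comparison inequality of Zhang and Sra [13]. Hamilton and Moitra [3] and Criscitiello and Boumal [4] derive lower bounds from the growth of balls in negative curvature. Volume also appears in Rusciano's cutting-plane bound [14]. These results concern a fixed objective and first-order queries. Our lower bound follows the information-theoretic approach of [15], [16], with a new choice of noise.

*(iii) Online Riemannian optimization.* Regret bounds under sectional curvature assumptions appear in [17] for one agent and in [1], [18], [19] for networks. Curvature-free decentralized bounds use entire loss functions [2] or the smaller class of horospherically convex losses [20]. Closest in spirit is Paris [21], who analyzes exponential weights under the measure contraction property, a synthetic Ricci bound. That method evaluates each loss on the whole space. Our weights use the Prod update [22], and we cancel their first-order term as in MetaGrad [23].

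## II. Preliminary

### A. Background on Riemannian Geometry and Metric Entropy

Let $\mathcal M$ be a complete connected Riemannian manifold of dimension $d\ge2$. Write $|xy|$ for the distance and $\phi_u(x)=\frac12|xu|^2$. If the minimizing geodesic $[0,1]\to\mathcal M$ from $x$ to $u$ is unique, its initial velocity is $\mathrm{Log}_x u$. A function is $\mu$-strongly g-convex if it is $\mu$-strongly convex along unit-speed minimizing geodesics.

An $\varepsilon$-net of a set is a subset whose closed $\varepsilon$-balls cover it. The *metric entropy* $\mathcal H(\varepsilon)$ of the feasible set $\mathcal X$ is the logarithm of the smallest size of an $\varepsilon$-net.

We use the following facts about Hadamard manifolds. The function $\phi_u$ is smooth and $1$-strongly g-convex, with gradient $-\mathrm{Log}_xu$. The maps $\mathrm{Log}_x$ and the projections $\mathcal P$ onto closed g-convex sets are $1$-Lipschitz. If the sectional curvature is at least $-\kappa$, then for $x,u\in\mathcal X$ and $x'=\mathcal P_{\mathcal X}(\mathrm{Exp}_x(-\eta g))$, the inequality of [13] gives

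$$-\langle g,\mathrm{Log}_xu\rangle\le\frac{\phi_u(x)-\phi_u(x')}{\eta}+\frac\eta2\big(1+\sqrt\kappa\,|xu|\big)\|g\|^2.\tag{1}$$

### B. Network Model, Feedback, and Regret

Each round $t=1,\dots,T$, where $T\ge2$, has three steps.

1. Knowing all earlier rounds, the environment chooses losses $f_{i,t}$ and distributions of noise functions $\xi_{i,t}$. It may randomize.
2. Without seeing these choices, agent $i$ selects $x^\pm_{i,t}\in\mathcal X$, possibly at random. It observes $f_{i,t}+\xi_{i,t}$ at both points.
3. Neighbors exchange messages.

The case $\xi_{i,t}=0$ is *exact* feedback, as in [1]. The general case is *stochastic* feedback. We define

$$\mathrm{Reg}^{\rm bandit}(T)=\max_i\sup_{u\in\mathcal X}\ \mathbb E\sum_{t=1}^T\Big(\frac{f_t(x^+_{i,t})+f_t(x^-_{i,t})}2-f_t(u)\Big).$$

For a fixed loss sequence, this dominates the expected network-averaged regret of [1].

Under *full information feedback*, in the terminology of [1], agent $i$ plays one point and receives a subgradient of $f_{i,t}$ there, of norm at most $L$. The regret $\mathrm{Reg}^{\rm full}(T)$ is defined in the same way.

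### C. Assumptions

**Assumption II.1.** The network is undirected and connected. The agents know $\Delta$, the larger of $1$ and its diameter.

**Assumption II.2.** The set $\mathcal X$ is compact, has diameter $D$, and is the closure of its interior. Any two of its points are joined by a unique minimizing geodesic of $\mathcal M$, which lies in $\mathcal X$.

By compactness and uniqueness, $\mathrm{Log}$ is continuous on $\mathcal X\times\mathcal X$.

**Assumption II.3.** Each $f_{i,t}$ is $\mu$-strongly g-convex and $L$-Lipschitz on $\mathcal X$. Given the past and the environment's choice, the noise functions of round $t$ are independent of one another and of the queries. They are $C^1$, and at each $x\in\mathcal X$,

$$\mathbb E\,\mathrm{grad}\,\xi_{i,t}(x)=0,\qquad\mathbb E\|\mathrm{grad}\,\xi_{i,t}(x)\|^2\le L^2.$$

These assumptions hold throughout. Along a geodesic of length $D$, the slope of a loss increases by at least $\mu D$ and by at most $2L$. Hence $D\le2L/\mu$. We set

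$$\mathcal H_T:=\mathcal H\big(L/(\mu T)\big).$$

In all algorithms, lemmas and proofs, we rescale distances and losses so that $L=\mu=1$. In the algorithms, $S$ is a smallest $1/T$-net, so $\log|S|=\mathcal H_T$. Minimizers are selected by a fixed measurable rule. The letters $C,c>0$ denote universal constants.

## III. Decentralized Online Riemannian Optimization: Full Information Feedback

The state of an agent consists of an anchor $y\in\mathcal X$, positive weights $w$ on $S$, and a clock $\tau$. Initially $w\equiv1/|S|$ and $\tau=1$, and all agents share the same anchor. Put

$$\rho_\tau=\frac{32}\tau,\qquad V=\frac{\sum_uw(u)\phi_u}{\sum_uw(u)},\qquad\mathcal B=\{z\in\mathcal X:|zy|\le\rho_\tau\}.$$

The agent computes its next anchor $y'$ and its decision $x$:

$$y'\in\arg\min_{\mathcal B}V,\qquad\beta=\frac{V(y)-V(y')}{\rho_\tau},\tag{I}$$

$$x\in\arg\min_{z\in\mathcal B}\{V(z)+2\beta|zy|\},\quad\text{with }x=y\text{ if }\beta=0.\tag{II}$$

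On receiving $g\in T_x\mathcal M$, it advances its clock and updates

$$w'(u)=w(u)\Big(1+\frac{a(u)}{576}\Big),\qquad a(u)=-\langle g,\mathrm{Log}_xu\rangle-\frac\tau8\big(\phi_u(y)-\phi_u(y')\big).\tag{III}$$

The quantity $a(u)$ is the part of the linearized regret that the movement of the anchor does not pay for. The usual analysis bounds it for every $u$ by triangle comparison. We need only that its weighted average is nonpositive. Step (II), an instance of Ekeland's variational principle [24], ensures this even when $V$ is not convex.

**Lemma III.1 (One step).** Suppose $\|g\|\le2$. Then $w'>0$ and $\sum_u w'(u)\le\sum_u w(u)$. For each $u\in S$, the potential

$$\Psi=-576\log w(u)+\frac{\tau-1}8\phi_u(y)$$

and its updated value $\Psi'$ satisfy

$$-\langle g,\mathrm{Log}_xu\rangle\le\Psi-\Psi'+\tfrac14|xu|^2+\rho_\tau^2.\tag{2}$$

Geodesic averaging can increase this potential, so we reach consensus by random selection. Divide time into blocks of $\Delta$ rounds. Each agent keeps two copies of the algorithm, one for odd blocks and one for even blocks, each with its own clock. During a block, it runs the active copy on its own feedback.

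At the end of the block, each agent draws an independent uniform label from $[0,1]$. During the next block, the agents repeatedly forward the state with the smallest label they have seen. All agents thus adopt that state before the copy is used again.

**Theorem III.2.** This algorithm satisfies

$$\mathrm{Reg}^{\rm full}(T)\le C\frac{L^2}\mu\big(\mathcal H_T+\Delta\log T\big).$$

*Remark.* Under sectional curvature bounds, gradient feedback permits dimension-free regret [1]. Theorem III.2 pays a dimension-dependent price for removing those bounds. We show next that two function values attain the same rate.

## IV. Decentralized Online Riemannian Optimization: Two-Point Bandit Feedback

Fix a center $x\in\mathcal X$, and write $\ell_u=\mathrm{Log}_xu$ and $\delta=1/T$. Choose a closed Euclidean ball $\mathbb B\subset T_x\mathcal M$ that $\mathrm{Exp}_x$ maps diffeomorphically into the interior of $\mathcal X$. We require that, for all $v\in\mathbb B$ and $u\in S$,

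$$\|v\|\le\delta,\qquad\|(d\mathrm{Exp}_x)_v\|\le\sqrt2,\qquad\|(d\mathrm{Exp}_x)_v\ell_u-\mathrm{Log}_{\mathrm{Exp}_xv}u\|\le\delta.\tag{3}$$

Such a ball exists because $\mathrm{Log}$ is continuous and $x$ is a limit of interior points. It need not contain the origin.

Draw $v$ uniformly from $\mathbb B$ and, independently, a uniform unit vector $e$. Let $[v^-,v^+]$ be the chord of $\mathbb B$ through $v$, oriented along $e$. The agent queries $x^\pm=\mathrm{Exp}_xv^\pm$. With $F=f+\xi$, it forms

$$\hat g=d\,\frac{F(x^+)-F(x^-)}{\|v^+-v^-\|}\,e.\tag{4}$$

**Lemma IV.1 (Chord estimator).** The mean $g=\mathbb E\hat g$ satisfies $\|g\|\le2$. Moreover, $\mathbb E\langle\hat g,\ell\rangle^2\le12\|\ell\|^2$ for all $\ell\in T_x\mathcal M$, and for $u\in S$,

$$f(x)-f(u)\le-\langle g,\ell_u\rangle-\tfrac12|xu|^2+4\delta.\tag{5}$$

Inequality (5) plays the role of strong sub-g-convexity in [1]. Although $\hat g$ can be long, its second moment in each fixed direction is bounded. Only the directions $\ell_u$ matter, so we seek a short vector that can replace $\hat g$ in those directions.

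Keep a second set of positive weights $q$ on $S$, initially uniform. Given estimators $\hat g_1,\dots,\hat g_m$ at the same center and $h\in T_x\mathcal M$, define

$$q_h(u)=q(u)\exp\Big(\sum_{j=1}^m\min\Big\{-\frac{\langle\hat g_j,\ell_u\rangle}{60},1\Big\}+\frac{m\langle h,\ell_u\rangle}{60}-\frac{m\|\ell_u\|^2}{300}\Big).$$

Then set

$$\tilde g\in\arg\min_{\|h\|\le2}\sum_uq_h(u),\qquad q'=q_{\tilde g}.\tag{IV}$$

The truncation handles heavy tails, in the manner of Catoni [25].

**Lemma IV.2 (Gradient reconstruction).** Suppose the $\hat g_j$ are generated sequentially. Suppose that, conditionally on what precedes it, each has a mean $g_j$ with $\|g_j\|\le2$ and satisfies the second-moment bound of Lemma IV.1. For $u\in S$, let $\Theta=60\log\big(\sum_zq(z)/q(u)\big)\ge0$. Then

$$-\mathbb E\sum_{j=1}^m\langle g_j,\ell_u\rangle\le-m\,\mathbb E\langle\tilde g,\ell_u\rangle+\Theta-\mathbb E\Theta'+\frac m4|xu|^2.\tag{6}$$

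The bandit algorithm adds $q$ to the state of Section III. In each round, an agent forms (4) at the center given by (II), applies (IV) with $m=1$, and passes $\tilde g$ to (III).

**Theorem IV.3.** Under exact or stochastic two-point feedback,

$$\mathrm{Reg}^{\rm bandit}(T)\le C\frac{L^2}\mu\big(\mathcal H_T+\Delta\log T\big).$$

**Corollary IV.4.** If $\mathrm{Ric}\ge-k$ on $\mathcal M$ for some $k\ge0$, then

$$\mathrm{Reg}^{\rm bandit}(T)\le C\frac{L^2}\mu\Big((d+\Delta)\log T+D\sqrt{dk}\Big).$$

*Remark.* For $p\times p$ positive definite matrices with the affine-invariant metric, $d=p(p+1)/2$ and $k=p/4$. For one agent, the bound is $O(p^2\log T+p^{3/2}D)$ in units of $L^2/\mu$. The bound in [1] contains a term of order $p^4(1+D)\log T$.

The agents can also pool their observations. In the $b$-th block of a copy, they all use the same center $x_b$. They flood the resulting $m=n\Delta$ estimators during the next block and apply (IV). They then set $x_{b+1}=\mathcal P_{\mathcal X}(\mathrm{Exp}_{x_b}(-\eta_b\tilde g))$.

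**Theorem IV.5.** Let $\mathcal M$ be Hadamard with sectional curvature at least $-\kappa$, and put $\zeta=\sqrt\kappa L/\mu$. With $\eta_b=4/(b+\zeta)$, the pooled algorithm satisfies

$$\mathrm{Reg}^{\rm bandit}(T)\le C\frac{L^2}\mu\Big(\frac{\mathcal H_T}n+\Delta\log T+\Delta\zeta\Big).$$

## V. Decentralized Online Riemannian Optimization: Lower Bounds

In this section $\mathcal M$ is Hadamard and $D\le L/(2\mu)$. This diameter condition is within a factor of four of the one forced by Assumption II.3.

Let $\mathfrak R_T$ be the infimum over algorithms of the supremum over environments of $\mathrm{Reg}^{\rm bandit}(T)$. The manifold, domain and network are fixed and known to the algorithm. Computation and message sizes are unrestricted. Define $\mathfrak R_T^0\le\mathfrak R_T$ in the same way for exact feedback.

**Theorem V.1 (Entropy is necessary).** For every $\varepsilon>0$,

$$\mathfrak R_T\ge\frac14\min\Big\{\mu T\varepsilon^2,\ \frac{L^2}{\mu n}\big(\mathcal H(2\varepsilon)-\log4\big)\Big\}.$$

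This holds even if every loss equals $\mu\phi_u$ for one fixed unknown point $u$.

**Proposition V.2 (Exact feedback).**

(a) If $H=\mathcal H(2\varepsilon)\ge3$, then $\mathfrak R^0_T\ge c\mu\varepsilon^2\min\{T,H/(n\log H)\}$.

(b) If $\mathcal X$ is a ball of radius $L/(4\mu)$ in $\mathbb R^d$ with $d\ge6$, then $\mathfrak R^0_T\ge c\frac{L^2}\mu\frac dn\log(1+nT/d)$.

(c) If $\mathcal X$ contains a ball of radius $r$ and $T\ge\max\{\Delta^2,(8L/(\mu r))^8\}$, then $\mathfrak R^0_T\ge c\frac{L^2}\mu\Delta\log T$.

Part (c) concerns the worst agent. The other lower bounds also hold for network-averaged regret. Combining the upper and lower bounds gives the characterization.

**Theorem V.3 (Minimax regret).** Let $\kappa$ and $\zeta$ be as in Theorem IV.5. Suppose $\mathcal X$ contains a ball of radius $r$ and

$$T\ge\max\{d^4,\ \zeta^4,\ \Delta^2,\ (8L/(\mu r))^8\}.$$

Then

$$c\Big(\frac{\mathcal H_T}n+\Delta\log T\Big)\le\frac\mu{L^2}\,\mathfrak R_T\le C\Big(\min\Big\{\mathcal H_T,\frac{\mathcal H_T}n+\Delta\zeta\Big\}+\Delta\log T\Big).$$

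In particular, $\mathfrak R_T\asymp(L^2/\mu)\mathcal H_T$ for one agent. If $\mathcal X$ is moreover a geodesic ball, then

$$\mathfrak R_T\asymp\frac{L^2}\mu\log\frac{\mathrm{vol}(\mathcal X)}{\omega_d\,(L/(\mu T))^d},$$

where $\omega_d$ is the volume of the Euclidean unit ball. All implied constants are universal.

*Remark.* Take the ball of radius $R=L/(4\mu)$ in hyperbolic space with $\mathrm{Ric}=-k$. Since $\sinh(s+t)\ge e^t\sinh s$, comparing volumes gives

$$\mathcal H(R/2)\ge\tfrac12R\sqrt{(d-1)k}.$$

For one agent and $T$ as above, Corollary IV.4 is therefore optimal under stochastic feedback. Parts (a) and (b) give worst-case optimality under exact feedback, up to a logarithm in the curvature term. On this ball, the curvature term dominates $d\log T$ until $T$ is exponential in $\zeta$, long after the burn-in.

## VI. Conclusion, Limitations, and Future Work

Metric entropy bounds the two-point regret on every Riemannian manifold and, in the setting of Theorem V.3, determines it for one agent on each Hadamard domain. In particular, a Ricci lower bound suffices for logarithmic regret at the Euclidean rate.

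These are results about information. The algorithms enumerate a net, so their running time is exponential in the dimension, and they solve possibly nonconvex subproblems. They communicate by flooding instead of gossip. The spacing of their queries depends on the local geometry. Theorem V.1 uses noise whose distribution adapts to earlier rounds, and we do not prove a domain-by-domain characterization for exact feedback.

Two further questions remain open: whether a polynomial-time method attains Corollary IV.4, and what the optimal dimension dependence is under gradient feedback and a Ricci bound alone.

## VII. Appendix

### A. Proof of Lemma III.1

Let $\pi$ be the normalized weights and put $\bar\ell=\sum_u\pi(u)\mathrm{Log}_xu$.

*Step 1: The decision is nearly stationary.* If $\beta>0$, then (II) gives

$$2\beta|xy|\le V(y)-V(x)\le\beta\rho_\tau.$$

Thus $|xy|\le\rho_\tau/2$, which also holds when $\beta=0$. In both cases, $x$ is a local minimizer of $z\mapsto V(z)+2\beta|zy|$ on $\mathcal X$.

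The initial velocities of smooth curves in $\mathcal X$ starting at $x$ form a convex set. Indeed, if $\sigma_0,\sigma_1$ are such curves and $\alpha\in[0,1]$, then

$$s\mapsto\mathrm{Exp}_{\sigma_0(s)}\big(\alpha\,\mathrm{Log}_{\sigma_0(s)}\sigma_1(s)\big)$$

is smooth for small $s$, lies in $\mathcal X$, and has initial velocity $(1-\alpha)\dot\sigma_0(0)+\alpha\dot\sigma_1(0)$. This convex set contains every $\mathrm{Log}_xu$, so some curve $\sigma$ in $\mathcal X$ has initial velocity $\bar\ell$.

Apply the first variation formula to the minimizing geodesic from $x$ to each $u$. Since half the squared distance is at most the energy of any joining curve,

$$V(\sigma(s))\le V(x)-s\|\bar\ell\|^2+o(s).$$

The penalty increases by at most $2\beta s\|\bar\ell\|+o(s)$. Local minimality gives $\|\bar\ell\|\le2\beta$. As $\tau/8=4/\rho_\tau$,

$$\sum_u\pi(u)a(u)=-\langle g,\bar\ell\rangle-4\beta\le0.$$

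Hence the total weight does not increase.

*Step 2: The potential.* Write $r=|xu|$ and $\rho=\rho_\tau$. We have

$$|\phi_u(y)-\phi_u(y')|\le\frac\rho2\big(|yu|+|y'u|\big)\le\rho\min\{2,r+\rho\}.$$

Therefore $|a(u)|\le\min\{12,6r+4\rho\}$, and $w'>0$. Using $\log(1+z)\ge z-z^2$ for $|z|\le\frac12$,

$$\Psi-\Psi'\ge-\langle g,\mathrm{Log}_xu\rangle-\frac{a(u)^2}{576}-\frac{\phi_u(y)}8.$$

Finally,

$$\frac{a(u)^2}{576}\le\frac{r^2}8+\frac{\rho^2}{18},\qquad\frac{\phi_u(y)}8\le\frac{r^2}8+\frac{\rho^2}{32}.$$

This proves (2). ∎

### B. Proof of Theorem III.2

Replacing the comparator by its nearest point in $S$ costs at most $1$ in total. Fix $u\in S$ and one of the two copies.

*Optimization error.* Strong g-convexity and (2) give, for every agent $j$,

$$f_{j,t}(x_{j,t})-f_{j,t}(u)\le\Psi_j-\Psi_j'+\rho_\tau^2.\tag{7}$$

The agent selected at the end of a block is uniform and independent of all states at that time. Adopting its state therefore preserves $\mathbb E\frac1n\sum_j\Psi_j$. Consequently, after averaging over agents and taking expectations, (7) telescopes across blocks.

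Initially $\Psi=576\mathcal H_T$. Since the total weight is at most $1$, we always have $\Psi\ge0$. Also $\sum_\tau\rho_\tau^2\le1700$. The optimization error of this copy is at most $576\mathcal H_T+1700$.

*Network error.* Consider a block whose clock values form the set $J$. All agents start from the same anchor, and every decision lies within $\sum_{\tau\in J}\rho_\tau$ of it. By Lipschitz continuity, for every $i$,

$$f_t(x_{i,t})\le\frac1n\sum_jf_{j,t}(x_{j,t})+2\sum_{\tau\in J}\rho_\tau.$$

Each block has at most $\Delta$ rounds, so the last term sums to at most $64\Delta\log(eT)$. Adding both errors for both copies proves the theorem. ∎

### C. Proof of Lemma IV.1

Let $\tilde F=F\circ\mathrm{Exp}_x$ and $\tilde f=f\circ\mathrm{Exp}_x$. These functions are Lipschitz on $\mathbb B$, hence differentiable almost everywhere. Given $F$, $e$ and the chord, the point $v$ is uniform on the chord. By Fubini's theorem and the fundamental theorem of calculus,

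$$\hat g=\mathbb E\big[d\,\langle\nabla\tilde F(v),e\rangle\,e\ \big|\ F,e,\text{chord}\big].$$

Since $\mathbb E\,ee^\top=I/d$, we obtain $g=\mathbb E\nabla\tilde f(v)$. By (3), $\|g\|\le\sqrt2$.

Assumption II.3 and (3) give $\mathbb E\|\nabla\tilde F(v)\|^2\le4$. For fixed vectors $h,\ell$,

$$\mathbb E\langle h,e\rangle^2\langle\ell,e\rangle^2=\frac{\|h\|^2\|\ell\|^2+2\langle h,\ell\rangle^2}{d(d+2)}.$$

Conditional Jensen's inequality now gives $\mathbb E\langle\hat g,\ell\rangle^2\le12\|\ell\|^2$.

At a differentiability point $z=\mathrm{Exp}_xv$, condition (3), strong g-convexity and $D\le2$ imply

$$\langle\nabla\tilde f(v),\ell_u\rangle\le f(u)-f(z)-\phi_u(z)+\delta\le f(u)-f(x)-\phi_u(x)+4\delta.$$

Taking expectations proves (5). ∎

### D. Proof of Lemma IV.2

For every real $z$,

$$e^{\min\{z,1\}}\le1+z+z^2,\qquad\min\{z,1\}\ge z-z^2/4.\tag{8}$$

Put $z_j=-\langle\hat g_j,\ell_u\rangle/60$. Its conditional second moment is at most $\|\ell_u\|^2/300$. By the first inequality in (8), each factor

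$$\exp\Big(\min\{z_j,1\}+\frac{\langle g_j,\ell_u\rangle}{60}-\frac{\|\ell_u\|^2}{300}\Big)$$

has conditional expectation at most $1$. Thus $\mathbb E\,q_{\bar g}(u)\le q(u)$ for every $u$, where $\bar g=\frac1m\sum_jg_j$.

The vector $\bar g$ is unknown to the agents, but it is feasible in (IV). Therefore $\mathbb E\sum_uq'(u)\le\sum_uq(u)$. By Jensen's inequality and the second inequality in (8),

$$\begin{aligned}\Theta-\mathbb E\Theta'&\ge60\,\mathbb E\log\frac{q'(u)}{q(u)}\\&\ge-\mathbb E\sum_j\langle g_j,\ell_u\rangle+m\,\mathbb E\langle\tilde g,\ell_u\rangle-m\Big(\frac1{20}+\frac15\Big)\|\ell_u\|^2.\end{aligned}$$

This is (6). ∎

### E. Proofs of Theorem IV.3 and Corollary IV.4

Combine (5), inequality (6) with $m=1$, and (2) applied to $\tilde g$. The terms in $|xu|^2$ cancel. For $\Phi=\Psi+\Theta\ge0$, this gives

$$\mathbb E[f_{j,t}(x_{j,t})-f_{j,t}(u)]\le\mathbb E[\Phi_j-\Phi_j']+\rho_\tau^2+4\delta.$$

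Initially $\Phi=636\mathcal H_T$, and both queries lie within $\delta$ of their center. The argument of Appendix B applies with an additional cost of $5\delta T=5$. This proves the theorem.

For the corollary, take any set of diameter at most $D$ and a maximal subset with pairwise distances greater than $\varepsilon$. This subset is an $\varepsilon$-net. Its balls of radius $\varepsilon/2$ are disjoint. They all lie within distance $D+\varepsilon/2$ of the center of the one with least volume.

By the Bishop–Gromov inequality [26], their number is at most $v(D+\varepsilon/2)/v(\varepsilon/2)$, where

$$v(s)=\int_0^s\Big(\frac{\sinh at}a\Big)^{d-1}dt,\qquad a^2=\frac k{d-1}.$$

For $k=0$ we take the limit $a\to0$. Since $e^{-z}\sinh(z)/z$ is decreasing, the logarithm of this ratio is at most

$$d\log(1+2D/\varepsilon)+D\sqrt{(d-1)k}.\tag{9}$$

Apply this to $\mathcal X$, with $\varepsilon=1/T$ and $D\le2$. ∎

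### F. Proof of Theorem IV.5

Fix $u\in S$. Order the estimators of a block by round and then by agent, revealing the environment's choice at the start of each round. Independence across agents and Lemma IV.1 verify the hypotheses of Lemma IV.2.

Write $r_b=|x_bu|$. By (5) and (6), the expected regret in a complete block is at most

$$\Delta\,\mathbb E\Big[-\langle\tilde g,\mathrm{Log}_{x_b}u\rangle-\frac{r_b^2}4\Big]+\frac1n\mathbb E[\Theta-\Theta']+5\Delta\delta.$$

We have $\eta_b^{-1}-\eta_{b-1}^{-1}=\frac14$ and $2\eta_b\zeta r_b\le r_b^2/8+8\zeta^2\eta_b^2$. By (1), the expression in the first bracket is at most

$$\frac{\phi_u(x_b)}{\eta_{b-1}}-\frac{\phi_u(x_{b+1})}{\eta_b}+2\eta_b+8\zeta^2\eta_b^2,$$

where $\eta_0^{-1}=\zeta/4$. Its sum over $b$ is at most $\zeta/2+8\log(eT)+128\zeta$. The terms in $\Theta$ sum to at most $60\mathcal H_T/n$.

Add the two copies, at most $2\Delta$ for an incomplete final block, and $1$ for the net approximation. ∎

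### G. Proof of Theorem V.1

We may assume $\mathcal H(2\varepsilon)>\log4$. Choose $U\subset\mathcal X$ with pairwise distances greater than $2\varepsilon$ and $\log|U|=\mathcal H(2\varepsilon)$. This is possible because a maximal separated set is a net. Draw $u$ uniformly from $U$, and let every loss be $\phi_u$.

*Step 1: The noise.* Let $\pi_t$ be the posterior of $u$ given all agents' queries and answers before round $t$. Given this transcript, the next queries are independent of $u$. Define

$$\bar\phi_t=\sum_{z\in U}\pi_t(z)\phi_z,\qquad V_t=\min_{b\in\mathcal X}\sum_{z\in U}\pi_t(z)|bz|^2,$$

and let $b_t$ attain the minimum. Give each agent an independent copy of

$$\xi=V_t^{-1/2}\sum_{z\in U}\sqrt{\pi_t(z)}\,G_z\,(\phi_z-\bar\phi_t),$$

where the $G_z$ are independent standard Gaussians.

This noise has mean zero. The mean of a random vector minimizes its expected squared deviation, and $\mathrm{Log}_x$ is $1$-Lipschitz. Hence

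$$\mathbb E\|\mathrm{grad}\,\xi(x)\|^2\le\frac1{V_t}\sum_z\pi_t(z)\|\mathrm{Log}_xz-\mathrm{Log}_xb_t\|^2\le1.$$

Thus Assumption II.3 holds.

*Step 2: Information costs regret.* Condition on the transcript and the current queries. For one agent, let $\Sigma$ be the covariance matrix of $(\phi_u(x^+),\phi_u(x^-))$. The answer is this vector plus Gaussian noise with covariance $\Sigma/V_t$.

All possible signals differ by vectors in the range of $\Sigma$. Their answer distributions are therefore mutually absolutely continuous. By induction, the posterior has full support and $V_t>0$.

Restrict to the range of $\Sigma$. Since a Gaussian maximizes entropy for a given covariance, the information in this answer is at most

$$\tfrac12\operatorname{rank}(\Sigma)\log(1+V_t)\le V_t.$$

The answers of different agents are independent given $u$. By the chain rule, the mutual information $I$ between $u$ and the entire transcript satisfies $I\le n\sum_t\mathbb EV_t$.

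Every query of round $t$ has conditional expected regret at least $V_t/2$. So the regret $R$ of any agent, averaged over $u$, satisfies

$$R\ge I/(2n).\tag{10}$$

*Step 3: Small regret identifies $u$.* If $R<T\varepsilon^2/4$, some query $x$ has $\mathbb E|xu|^2<\varepsilon^2/2$. Its nearest point in $U$ then equals $u$ with probability at least $\frac12$. Fano's inequality gives $I\ge\frac12\log|U|-\log2$.

Together with (10), this proves the bound on average over $u$, and hence for some fixed $u$. ∎

### H. Proof of Proposition V.2

*Part (a).* Define $U$, $u$ and $\pi_t$ as above, and put $m=\lceil H\rceil$. Independently for each agent and round, draw $z_1,\dots,z_m$ from $\pi_t$ and $s_0,\dots,s_m$ uniformly from $[0,1]$. Use the loss

$$f=\phi_u+\frac1{8m}\sum_{j=1}^ms_j\phi_{z_j}+s_0.$$

It is $1$-strongly g-convex and, since $D\le\frac12$, it is $1$-Lipschitz.

Given the transcript, $u$ and $z_j$ have the same law and are independent of each current query $x$. The triangle inequality gives $\mathbb E\phi_{z_j}(u)\le4\,\mathbb E\phi_u(x)$. The expected regret of this query is therefore at least $\frac34\mathbb E\phi_u(x)$.

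Fix one agent's queries, and set

$$Y(z)=\phi_z(x^+)-\phi_z(x^-),\qquad M=\max_j|Y(z_j)|.$$

We bound the information in its answers by revealing more, in four stages.

1. The points $z_j$ carry no information about $u$.
2. The indicator of $A=\{|Y(u)|>M\}$ carries at most $\log2$. By exchangeability, $\mathbb P(A)\le1/(m+1)$.
3. The difference $f(x^+)-f(x^-)$ contributes at most $\mathbb P(A)H\le1$ on $A$. On $A^c$, it vanishes if $M=0$. Otherwise it lies in an interval of length $9M/4$ and has an independent uniform summand of width $M/(8m)$. Comparing differential entropies bounds its information by $\log(18m)$.
4. The value $f(x^+)\in[0,2]$ has the independent summand $s_0$, so it adds at most $\log2$.

The total is at most $\log(200m)$ per agent and round. As long as $n(t-1)\log(200m)\le H/4$, Fano's inequality gives $\mathbb P(|xu|>\varepsilon)\ge\frac12$. Each such round costs at least $3\varepsilon^2/16$, and all other rounds have nonnegative expected cost. This proves (a).

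For the other parts we use the van Trees inequality [27]. If $\theta$ and $\psi(\theta)$ have the same dimension, every estimator $\hat\psi$ satisfies

$$\mathbb E\|\hat\psi-\psi(\theta)\|^2\ge\frac{(\mathbb E\operatorname{div}\psi)^2}{J+J_0}.\tag{11}$$

Here $J$ is the expected trace of the Fisher information of the data, and $J_0$ is that of the prior. The density $a^{-1}\cos^2(\pi s/(2a))$ on $[-a,a]$ has information $\pi^2/a^2$.

*Part (b).* Let $f_{i,t}(x)=\frac12\|x-z_{i,t}/4\|^2$. The $z_{i,t}$ are independent unit vectors with density proportional to $e^{\langle\theta,z\rangle}$. Denote their mean by $\psi(\theta)$ and their covariance by $\Sigma=\nabla\psi$. The expected regret of a query $x$ against $\psi/4$ is $\frac1{32}\mathbb E\|4x-\psi\|^2$.

The variance in directions orthogonal to $\theta$ is at most $1/(d-1)$. The marginal along $\theta$ has density proportional to $e^{\|\theta\|s}(1-s^2)^{(d-3)/2}$. It is $(d-3)$-strongly log-concave, so its variance is at most $1/(d-3)$. Thus $\Sigma\preceq(2/d)I$.

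Give the coordinates of $\theta$ independent cosine priors with $a=\sqrt d/4$. Then

$$J_0=16\pi^2,\qquad\|\psi\|\le2\|\theta\|/d\le\tfrac12,\qquad\operatorname{div}\psi=1-\|\psi\|^2\ge\tfrac34.$$

An answer reveals only $\langle x^+,z\rangle$ and $\langle x^-,z\rangle$. Its score is $\mathbb E_\theta[z\mid\text{answer}]-\psi$, which by symmetry lies in the span of $x^+$, $x^-$ and $\theta$. Its mean square is therefore at most $6/d$. Successive scores are martingale differences, so $J\le6n(t-1)/d$ before round $t$. Summing (11) over $t$ proves (b).

*Part (c).* Put $B=\lceil\Delta/2\rceil$. If $n\ge2$, one endpoint $i$ of a diameter of the network has a set $A$ of at least $n/2$ agents at distance at least $B$. If $n=1$, take $A=\{i\}$. Let $\alpha=|A|/n$, and let $\Gamma$ be a unit-speed geodesic line with $\Gamma(0)$ at the center of the inner ball.

Draw $\theta$ from the cosine prior on $[-r,r]$, noting that $r\le\frac14$. For each block $b$ of $B$ rounds, draw an independent sign $\sigma_b$ with mean $\theta$. In this block, agents in $A$ receive $\phi_{\Gamma(\sigma_b/2)}$, and the others receive $\phi_{\Gamma(0)}$. These losses are admissible. No information about $\sigma_b$ can affect agent $i$'s queries during the block.

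Projection onto $\Gamma$ increases none of the losses. If a query of agent $i$ projects to $\Gamma(s)$, its expected regret against $\Gamma(\alpha\theta/2)$ is therefore at least $\frac12\mathbb E(s-\alpha\theta/2)^2$. Each sign has Fisher information at most $2$. By (11), the total regret is at least

$$\frac B{32}\sum_{b=1}^{\lfloor T/B\rfloor}\frac1{2(b-1)+\pi^2/r^2}\ge\frac B{64}\log\Big(1+\frac{2r^2\lfloor T/B\rfloor}{\pi^2}\Big).$$

The hypotheses give $\lfloor T/B\rfloor\ge\sqrt T/2$ and $r^2\ge64T^{-1/4}$. The last logarithm is thus at least $\frac14\log T$. ∎

### I. Proof of Theorem V.3

The upper bound combines Theorems IV.3 and IV.5. The network lower bound is Proposition V.2(c). For the entropy term, take $\varepsilon=T^{-1/4}$.

At the center of the inner ball, $\mathrm{Log}$ is $1$-Lipschitz and maps $\mathcal X$ onto a set containing a Euclidean ball of radius $r$. Hence

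$$\mathcal H(2\varepsilon)\ge d\log\frac r{2\varepsilon}\ge\frac d8\log T+\log4.\tag{12}$$

We have $\mathrm{Ric}\ge-(d-1)\zeta^2$ and $\varepsilon\zeta\le1$. Apply (9) to the intersection of $\mathcal X$ with each ball of a smallest $2\varepsilon$-net. Together with (12), this gives

$$\mathcal H_T\le\mathcal H(2\varepsilon)+d\log(1+8T)+4d\le C\big(\mathcal H(2\varepsilon)-\log4\big).$$

Applying (9) to $\mathcal X$ itself gives

$$\mathcal H_T\le d\log(1+T)+d\zeta\le C\sqrt T=CT\varepsilon^2.$$

Theorem V.1 now yields $\mathfrak R_T\ge c\mathcal H_T/n$. When $n=1$, inequality (12) shows that $\mathcal H_T$ absorbs the term $\Delta\log T$.

Finally, let $\mathcal X$ be a geodesic ball. By volume comparison [26], a ball of radius $s$ has volume between $\omega_ds^d$ and $\omega_ds^de^{d\zeta s}$. Covering $\mathcal X$ by a smallest $1/T$-net gives

$$\mathrm{vol}(\mathcal X)\le e^{\mathcal H_T+d}\,\omega_dT^{-d}.$$

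Conversely, take a maximal subset with pairwise distances greater than $1/T$. Its balls of radius $1/(2T)$ are disjoint. Each contains a ball of radius $1/(4T)$ lying in $\mathcal X$, obtained by moving toward the center of $\mathcal X$. Therefore

$$\mathrm{vol}(\mathcal X)\ge e^{\mathcal H_T}\,\omega_d(4T)^{-d}.$$

So $\mathcal H_T$ and $\log(\mathrm{vol}(\mathcal X)T^d/\omega_d)$ differ by at most $2d$. Since $r\le\frac14$, we have $T\ge32^8$, and (12) gives $\mathcal H_T\ge3d$. The two quantities thus agree up to universal factors. ∎
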